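\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
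\newcommand{\Id}{\mathrm{I}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Extensive Barriers for Every Empirical Risk\\ in the Hard Phase of Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the hard phase of generalized linear estimation through the geometry of empirical risks. The data are Gaussian, in the proportional regime, with an arbitrary i.i.d.\ prior and an arbitrary output channel. Consider any risk that is a Lipschitz function of the pre-activations of finitely many weight vectors. We prove that, after an arbitrarily small random perturbation, it has an extensive barrier around a region in which the weights do no better than Bayes-optimal approximate message passing (AMP). The loss, the regularizer, the constraints, the other trainable parameters and the temperature are arbitrary. A risk whose minimizers beat AMP therefore has a spurious local minimum of macroscopic depth, and local sampling dynamics need exponential time to leave this region. For the spherical prior and smooth losses at positive temperature, no perturbation is needed. Conversely, every overlap below that of AMP is reached by a strongly convex risk of the same class.
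\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

Many high-dimensional estimation problems have a \emph{hard phase}: the data determine the signal accurately, but no known efficient algorithm does better than approximate message passing. For generalized linear models (GLMs) the location of this phase is known exactly \cite{Rangan,Barbier}. The usual explanation is geometric, namely that local algorithms are trapped by the landscape. Yet a landscape belongs to a loss function, while the hard phase belongs to the estimation problem. A different loss, a non-convex penalty or a few more neurons can remove spurious minima, and it is natural to ask whether some choice removes them inside the hard phase.

Maillard, Ben Arous and Biroli \cite{MBB} extended the Kac--Rice method to the empirical risk of GLMs, and raised the question of how the roughness of this risk relates to hard phases. Their approach has since led to first-moment bounds on local minima and to trivialization results at large sample size \cite{AMS,MS}, and to annealed phase diagrams for phase retrieval \cite{MBoB}. These results describe a given loss. On the algorithmic side, Bayes-optimal AMP is optimal among first-order methods run for a bounded number of steps \cite{CMW}, and convex penalties do not improve on it in linear regression \cite{CM}. The errors reached by incremental AMP on non-convex risks are computed in \cite{MZ}. None of these results produces a barrier.

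Barriers have been proved for specific energies, for instance in tensor PCA \cite{BGJ} and sparse regression \cite{GZ}. The closest result that we know is that of Bandeira et al.\ \cite{FP}: in Gaussian additive models, low-degree hardness implies a free energy barrier for the likelihood, also away from the Bayesian temperature. Annealed Franz--Parisi criteria were later tied to statistical query and low-degree bounds \cite{CMZZ,TWZ}. In physics, the glassiness of the posterior in and near the hard phase was studied in \cite{AFUZ,Marvels}.

Here we treat all risks at once, at the exact AMP threshold, for every prior and every channel. We do not compute any free energy, so no assumption on replica symmetry is involved. The idea is the following. Near an AMP fixed point, a landscape sees the unknown part of the signal only through two conditional moments, up to a third-order error. If that part were Gaussian with the same moments, the stability of the fixed point would hide it from \emph{every} estimator, efficient or not. This statistical obstruction forces a second-order barrier, which survives the third-order error.

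\subsection{Main results}

Let $X$ have law $P_0$, with $\EE X^2=1$. The signal is $\bx^\star=\bX/\|\bX\|$, where $\bX\in\R^n$ has i.i.d.\ entries of law $P_0$. The case $P_0=\mathcal N(0,1)$ is the uniform prior on the sphere. The data matrix $\bxi\in\R^{m\times n}$ has i.i.d.\ standard Gaussian entries and rows $\bxi_\mu$. The labels $y_\mu\sim P_{\rm out}(\cdot\,|\,\bxi_\mu\cdot\bx^\star)$ are drawn independently from an arbitrary, possibly deterministic, channel. We let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$, and write w.h.p.\ for ``with probability tending to one''. The norm $\|\cdot\|$ is Euclidean or Frobenius.

We first recall the AMP threshold. Let $(\Omega_q)_{q\in[0,1]}$ be a Brownian motion, $Z=\Omega_1$, $Y\sim P_{\rm out}(\cdot|Z)$, and let $V$ be a standard Gaussian variable independent of $X$. Set
\begin{equation}\label{eq:SE}
I(q)=\frac{\EE\big[(\EE[Z|Y,\Omega_q]-\Omega_q)^2\big]}{(1-q)^2},\qquad
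\psi(s)=\EE\big[\EE[X|\sqrt s X+V]^2\big],\qquad
\Gamma(q)=\psi(\alpha I(q)).
\end{equation}
These functions are continuous and non-decreasing. The squared overlap of Bayes-optimal AMP with $\bx^\star$ evolves as $q\mapsto\Gamma(q)$ \cite{Rangan,Barbier}. With the convention $\inf\emptyset=1$, define
\[
q_-=\inf\{q\in[0,1):\Gamma(q)\le q\},\qquad q_+=\inf\{q\in[0,1):\Gamma(q)<q\}.
\]
AMP reaches $q_-$ from an uninformed start, and $q_+$ with vanishing side information. The two agree whenever the graph of $\Gamma$ crosses the diagonal at its first fixed point.

\begin{defn}[Admissible risk]\label{def:risk}
Let $k\ge1$ and $\Lambda>0$ be independent of $n$. An admissible risk consists, for each $n$, of:
\begin{itemize}
\item a compact metric space $\Sigma$ of configurations, with a Borel probability measure $\nu$;
\item a continuous map $\sigma\mapsto\bx(\sigma)=(\bx_1,\dots,\bx_k)\in\R^{n\times k}$, with $\|\bx_j\|\le1$;
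\item a real measurable function $\Psi(\sigma,\by,\bH)$, continuous in $\sigma$, such that for all $\bH,\bH'\in\R^{m\times k}$
\[
|\Psi(\sigma,\by,\bH)-\Psi(\sigma,\by,\bH')|\le\Lambda\|\bH-\bH'\|/\sqrt n .
\]
\end{itemize}
Let $\ba\in\R^{m\times k}$ and $\bb\in\R^{n\times k}$ be standard Gaussian matrices, independent of each other and of everything else. For $h\ge0$ we set
\begin{equation}\label{eq:risk}
L_h(\sigma)=\Psi\big(\sigma,\by,\bxi\,\bx(\sigma)+h\ba\big)-\frac h{\sqrt n}\langle\bb,\bx(\sigma)\rangle .
\end{equation}
\end{defn}

The risk itself is $L_0$, and $L_h$ is a random perturbation of size $O(h)$. The class contains the square loss of \cite{MBB} with a bounded Lipschitz activation. It contains networks with $k$ first-layer neurons and any Lipschitz upper layers, binary or sparse weights, and any continuous regularizer. The function $\Psi$ need not be a sum over samples, nor be efficiently computable. Since $\|\bxi\bx+h\ba\|\le C\sqrt n$ w.h.p., uniformly in $\sigma$, the Lipschitz bound is only needed on this ball, so penalized least squares is covered as well.

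The overlap of a configuration is $Q(\sigma)=\max_j(\bx_j\cdot\bx^\star)^2$. The free energy of a set $B\subseteq\Sigma$ at inverse temperature $\beta\in(0,\infty]$ is
\[
\cF[L;B]=-\frac1{\beta n}\ln\int_B e^{-\beta nL}\,\mathrm d\nu\quad(\beta<\infty),\qquad \cF[L;B]=\inf_BL\quad(\beta=\infty),
\]
and we write $\cF[L]=\cF[L;\Sigma]$.

\begin{theorem}[A barrier in every landscape]\label{thm:main}
Let $q\in(q_+,1)$, $k\ge1$, $\Lambda>0$ and $h>0$. There are constants $\delta,c>0$ and a random unit vector $\be\in\R^n$, defined on an enlarged probability space, with the following property. Put $d(\sigma)=\bx(\sigma)^\T\be\in\R^k$ and
\[
\mathsf{Core}=\{\|d\|\le\delta/2\},\qquad \mathsf{Wall}=\{\delta\le\|d\|\le2\delta\}.
\]
For every admissible risk with parameters $(k,\Lambda)$ and every $\beta\in(0,\infty]$, w.h.p.:
\begin{itemize}
\item[(i)] $Q(\sigma)\le q$ whenever $\|d(\sigma)\|\le2\delta$;
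\item[(ii)] $\cF[L_h;\mathsf{Core}]$ is finite and $\cF[L_h;\mathsf{Wall}]\ge\cF[L_h;\mathsf{Core}]+c$.
\end{itemize}
\end{theorem}

The direction $\be$ and the constants depend neither on the risk nor on the temperature. Some perturbation is necessary at $\beta=\infty$, as a constant risk shows. At positive temperature it can be removed in the spherical setting of \cite{MBB}.

\begin{theorem}[The unperturbed risk]\label{thm:unperturbed}
Let $P_0=\mathcal N(0,1)$ and $\beta<\infty$. Restrict to admissible risks of the form
\[
\Psi(\sigma,\by,\bH)=\Psi_0(\sigma,\by)+\frac1m\sum_{\mu=1}^m\ell(\sigma,y_\mu,H_\mu),
\]
where the derivatives of $\ell$ in $H_\mu\in\R^k$ of orders $1$, $2$ and $3$ are bounded by $\Lambda$. Then Theorem~\ref{thm:main} holds with $h=0$, with $\delta$, $c$ and $\be$ allowed to depend on $\beta$.
\end{theorem}

We call a sequence of configurations \emph{local} if $\bx$ moves by at most $\delta$ at each step. Such a step can change a small positive fraction of the coordinates of a binary vector.

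\begin{corollary}[Spurious minima and slow dynamics]\label{cor}
The following statements hold w.h.p.
\begin{itemize}
\item[(a)] In the setting of Theorem~\ref{thm:main}, $L_h$ has a local minimum $\sigma_0$ with $Q(\sigma_0)\le q$. Every continuous path or local sequence from $\sigma_0$ to $\{Q>q\}$ reaches the level $L_h(\sigma_0)+c$.
\item[(b)] In the setting of either theorem, let $\beta<\infty$ and $\pi\propto e^{-\beta nL_h}\nu$. Consider any Markov chain with local steps that leaves $\pi$ invariant, started from $\pi(\cdot\,|\mathsf{Core})$. It visits $\{Q>q\}$ within $t$ steps with probability at most $te^{-\beta cn}$.
\end{itemize}
\end{corollary}

Our last result, which is more elementary, shows that the threshold is sharp.

\begin{theorem}[Convex landscapes in the easy phase]\label{thm:convex}
Let $0\le q<q_-$. There are $h_0>0$ and an admissible risk on a product of unit balls, made of a separable loss and a separable regularizer, such that for each $h\in[0,h_0]$, w.h.p.\ $L_h$ is strongly convex with a modulus independent of $n$, and its minimizer satisfies $Q>q$.
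\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, with three lemmas postponed to Appendix~\ref{app}. Theorem~\ref{thm:unperturbed} and Corollary~\ref{cor} are proved in Section~\ref{sec:unperturbed}, and Theorem~\ref{thm:convex} in Section~\ref{sec:convex}.

\subsection{Conclusion, limitations and perspectives}

When $q_-=q_+$, these results give a dichotomy. A target overlap below the AMP value is reached by a strongly convex landscape. A target above it is cut off from some local minimum by an extensive barrier in every perturbed admissible landscape. The AMP threshold can thus be defined without reference to an algorithm.

For example, in the binary teacher--student perceptron the signal is determined by the data above $\alpha\approx1.25$, while AMP recovers it only above $\alpha\approx1.49$ \cite{Barbier}. Between these values, no Lipschitz surrogate loss, continuous relaxation, or coupling of finitely many replicas gives a landscape that recovers the signal and is robustly free of barriers. The same applies to non-convex penalties in the hard phase of compressed sensing.

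The scope has four limits. We prove the existence of a barrier, and not that the complexity is positive. Corollary~\ref{cor}(b) concerns a start inside the trap, and we do not prove that dynamics started at random fall into it. For non-Gaussian priors we only treat $h>0$. Finally, $k$ is fixed as $n\to\infty$. Random initialization and networks of extensive width are the most interesting open cases.

\paragraph{A note on symmetric models.} If $\Gamma(0)=0$, as in phase retrieval, Theorems~\ref{thm:main} and~\ref{thm:unperturbed} apply unchanged but Theorem~\ref{thm:convex} is void. Let the channel also reveal $\bxi_\mu\cdot\bx^\star$ with an arbitrarily small probability. This increases $\Gamma$ strictly, and Theorem~\ref{thm:convex} then applies to every $q$ below the original $q_+$.

\section{Proof of Theorem~\ref{thm:main} for the barrier}\label{sec:main}

Inequalities between random quantities are meant w.h.p., and $o(1)$ tends to zero in probability when all parameters other than $n$ are fixed. Constants $C$ may depend on the model and on $q,k,\Lambda,h$. They do not depend on $n$, on the risk, or on the small parameters $\delta,\eta,\varepsilon$. When $h>0$ they do not depend on $\beta$.

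We use three elementary properties of $\cF$. It is $1$-Lipschitz in $L$ for the supremum norm. The free energy of a union of boundedly many sets is the minimum of their free energies, up to $o(1)$. The third property follows from Markov's inequality.
\begin{itemize}
\item[(T)] Let $L$ and a closed set $B$ be measurable with respect to a $\sigma$-field $\mathcal H$. Using fresh randomness, draw $\sigma$ from the Gibbs measure of $L$ restricted to $B$. If $\beta=\infty$, take an $\mathcal H$-measurable minimizer. If $\sigma$ lies w.h.p.\ in a random set $B'$, then $\cF[L;B']\le\cF[L;B]+o(1)$. (There is nothing to check when $\cF[L;B]=\infty$.)
\end{itemize}

\subsection{The data seen from a stable fixed point}

The first step separates the data into a part known to AMP and a remainder with a single planted direction.

\begin{lemma}[Decomposition]\label{lem:dec}
Let $q\in(q_+,1)$. There are constants $q_\infty<q$ and $R_0$, and bounded random variables $v,w\ge0$ satisfying
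\begin{equation}\label{eq:stable}
\EE w=1,\qquad \alpha\,\EE[(v-1)^2]\;\EE[w^2]<1,
\end{equation}
such that for each $\eta>0$ one can construct a $\sigma$-field $\cG$, vectors $\bze\in\R^m$ and $\bE\in\R^n$, and a matrix $\bG\in\R^{m\times n}$ with the following properties.
\begin{itemize}
\item[(a)] The labels are $\cG$-measurable. Given $\cG$, the $\zeta_\mu$, the $E_i$ and $\bG$ are independent, $\bG$ is standard Gaussian, and $\zeta_\mu,E_i$ are centered and bounded by $R_0$. Their conditional variances $(v_\mu)$ and $(w_i)$ are i.i.d.\ copies of $v$ and $w$.
\item[(b)] Let $\be=\bE/\|\bE\|$ and
\begin{equation}\label{eq:M}
\bM=\bze\be^\T+\bG(\Id-\be\be^\T).
\end{equation}
There are a matrix $\bxi_0$ and orthogonal projections $P,P'$ of bounded corank, all $\cG$-measurable, such that w.h.p.\ $\|\bxi-\bxi_0-P\bM P'\|_{\rm op}\le\eta\sqrt n$.
\item[(c)] $\|\bx^\star-\sqrt{1-q_\infty}\,\be\|^2=q_\infty+o(1)$.
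\end{itemize}
If $P_0=\mathcal N(0,1)$, the lemma also holds with the $E_i$ conditionally standard Gaussian instead of bounded.
\end{lemma}

The proof is in Appendix~\ref{app:dec}. We take this $\be$, with $\eta=\delta^3$. By (c), $|\bx_j\cdot\bx^\star|\le\sqrt{q_\infty}+\|d\|+o(1)$, which gives part (i) of the theorem for small $\delta$.

For a matrix $\mathbf N$, let $L^{\mathbf N}$ be the function \eqref{eq:risk} with $\bxi$ replaced by $\bxi_0+P\mathbf NP'$. Then $|L_h-L^{\bM}|\le C\delta^3$. A conditional second moment computation gives $\|P\bze-\bze\|=o(\sqrt n)$ and $\|P'\be-\be\|=o(1)$. Since $\bM-\bG=(\bze-\bG\be)\be^\T$, we have, uniformly in $\sigma$,
\begin{equation}\label{eq:near}
|L^{\bM}(\sigma)-L^{\bG}(\sigma)|\le C\|d(\sigma)\|+o(1).
\end{equation}
Our reference level is $f_0=\EE[\cF[L^{\bG}]\,|\,\cG]$. By Gaussian concentration in $(\bG,\ba,\bb)$, $\cF[L^{\bG}]=f_0+o(1)$. A sample from the Gibbs measure of $L^{\bG}$ is independent of $\bE$ given $\cG$, so it has $d=o(1)$. Thus (T) and \eqref{eq:near} give
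\begin{equation}\label{eq:core}
\cF[L^{\bM};\mathsf{Core}]\le f_0+o(1).
\end{equation}
It remains to show that the free energy of the wall exceeds $f_0$ by a multiple of $\delta^2$.

\subsection{The barrier in the Gaussian model}

Let $\bze'$ and $\bE'$ have, given $\cG$, independent centered \emph{Gaussian} entries with variances $v_\mu$ and $w_i$, independent of $(\bG,\ba,\bb)$. Define $\be'$, $\bM'$ and $d'$ from them as before. We call this the Gaussian model. Its $\gamma$-regularization uses the variances $v_\mu+\gamma$ and $(w_i+\gamma)/(1+\gamma)$ instead.

The next lemma says that, even given $\bM'$, the planted vector is no more useful than independent noise. It is the only place where \eqref{eq:stable} is used, and it is proved in Appendix~\ref{app:dom}.

\begin{lemma}[Domination]\label{lem:dom}
There is a constant $C_*$ such that the following holds in the $\gamma$-regularized model, for all small $\gamma>0$. Let $f:\R^n\to\R$ be convex, $1$-Lipschitz and measurable with respect to $(\cG,\bM',\ba,\bb)$. Then, with $\bg$ an independent standard Gaussian vector,
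\[
f(\bE')\le\EE_{\bg}f(C_*\bg)+o(\sqrt n).
\]
\end{lemma}

\begin{proposition}\label{prop:gauss}
Assume that $h>0$, or that $h=0$ and $\beta<\infty$. There is a constant $c_0>0$ such that, for every $p\in\R^k$ with $\|p\|\le\sqrt k$ and every $\varepsilon>0$,
\[
\cF\big[L^{\bM'};\|d'-p\|\le\varepsilon\big]\ge f_0+c_0\|p\|^2-C\varepsilon-o(1).
\]
\end{proposition}

\begin{proof}
Fix $\lambda\in\R^k$, and work first in the regularized model. The function
\[
f(\bz)=-\sqrt n\,\cF\big[L^{\bM'}-\bz^\T\bx\lambda/\sqrt n\big]
\]
is convex and $\sqrt k\|\lambda\|$-Lipschitz. We claim that
\[
\EE_{\bg}f(C_*\bg)\le f(0)+C\|\lambda\|^2\sqrt n+o(\sqrt n).
\]
If $h>0$, the total field $h\bb+C_*\bg\lambda^\T$ has the law of $\bb(h^2\Id+C_*^2\lambda\lambda^\T)^{1/2}$, and this square root is within $C_*^2\|\lambda\|^2/(2h)$ of $h\Id$. The claim then follows from Gaussian concentration in $\bb$. If $h=0$ and $\beta<\infty$, it follows from Jensen's inequality, with $C=\beta kC_*^2/2$.

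Since $\|\bE'\|/\sqrt n\to1$, Lemma~\ref{lem:dom} gives
\begin{equation}\label{eq:tilt}
\cF[L^{\bM'}-\lambda\cdot d']\ge\cF[L^{\bM'}]-C\|\lambda\|^2-o(1).
\end{equation}
Under the natural coupling, the regularization changes $L^{\bM'}$ and $d'$ uniformly by $O(\sqrt\gamma)$. The constant in \eqref{eq:tilt} does not depend on $\gamma$, so \eqref{eq:tilt} also holds for $\gamma=0$. Choosing $\lambda=p/(2C)$, we obtain
\[
\cF\big[L^{\bM'};\|d'-p\|\le\varepsilon\big]\ge\cF[L^{\bM'}]+c_0\|p\|^2-C\varepsilon-o(1).
\]
By a finite covering, for any $\varepsilon_1>0$ the free energy of $\{\|d'\|\ge\varepsilon_1\}$ exceeds $\cF[L^{\bM'}]$ by a positive constant. Hence
\[
\cF[L^{\bM'}]=\cF\big[L^{\bM'};\|d'\|\le\varepsilon_1\big]+o(1)\ge f_0-C\varepsilon_1-o(1),
\]
by the analogue of \eqref{eq:near}. As $\varepsilon_1$ is arbitrary, this ends the proof.
\end{proof}

\subsection{Removing the spike on a slice}

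To transfer Proposition~\ref{prop:gauss} to the true model, we hide the non-Gaussian variables in the perturbation. The following lemma is proved in Appendix~\ref{app:transport}.

\begin{lemma}[Coupling]\label{lem:transport}
Let $U$ be centered and bounded by $R_0$, and let $U'$ be a centered Gaussian variable with the same variance. Let $g$ be an independent standard Gaussian vector of $\R^k$. For all small $\lambda\in\R^k$, the laws of $hg+U\lambda$ and $hg+U'\lambda$ can be coupled at $L^2$ distance at most $C\|\lambda\|^3$, uniformly in the law of $U$.
\end{lemma}

For $\|p\|\le h/2$, let $\ba_p\in\R^{m\times k}$ have rows $(h^2\Id+(v_\mu-1)pp^\T)^{1/2}a_\mu$. For $\bc\in\R^{n\times k}$, set
\[
\cL_p^{\bc}(\sigma)=\Psi\big(\sigma,\by,(\bxi_0+P\bG P')\bx+\ba_p\big)-\langle\bc,\bx\rangle/\sqrt n .
\]
The matrix in this landscape has no planted direction. The square root is Lipschitz on matrices larger than $3h^2\Id/4$, so there is a constant $C_1$ with
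\begin{equation}\label{eq:pp}
|\cL_p^{\bc}-\cL_{p'}^{\bc}|\le C_1(\|p\|+\|p'\|)\,\|p-p'\| .
\end{equation}

\begin{lemma}\label{lem:slice}
Fix $\varepsilon>0$ and a small $p\in\R^k$. Conditionally on $\cG$, the variables
\[
\cF\big[L^{\bM};\|d-p\|\le\varepsilon\big]\qquad\text{and}\qquad\cF\big[\cL^{h\bb}_p;\|d-p\|\le\varepsilon\big]
\]
can be coupled so that both are infinite or they differ by at most $C(\varepsilon+\|p\|^3)+o(1)$. The same holds in the Gaussian model.
\end{lemma}

\begin{proof}
Let $\bG_\perp=\bG(\Id-\be\be^\T)$. On the slice $\{\|d-p\|\le\varepsilon\}$, the last argument of $\Psi$ in $L^{\bM}$ is
\[
\bxi_0\bx+P\bG_\perp P'\bx+(h\ba+\bze p^\T),
\]
up to an error of norm $(C\varepsilon+o(1))\sqrt n$. Apply Lemma~\ref{lem:transport} to each row. At a cost $C\|p\|^3\sqrt n$, this replaces $h\ba+\bze p^\T$ by a Gaussian matrix with independent rows of covariance $h^2\Id+v_\mu pp^\T$.

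Write this matrix as $\tilde\ba_p+\bg_0p^\T$, where $\tilde\ba_p$ has the law of $\ba_p$ and $\bg_0$ is standard Gaussian. Given $\cG$, we can take $\tilde\ba_p$, $\bg_0$ and $(\bG,\bE,\bb)$ independent. Then $\tilde\bG=\bG_\perp+\bg_0\be^\T$ is a standard Gaussian matrix independent of $(\cG,\tilde\ba_p,\bE,\bb)$. On the slice,
\[
\|P\tilde\bG P'\bx-P\bG_\perp P'\bx-\bg_0p^\T\|\le(C\varepsilon+o(1))\sqrt n .
\]
So $L^{\bM}$ is uniformly close on the slice to the copy of $\cL_p^{h\bb}$ built from $(\tilde\bG,\tilde\ba_p)$. The proof in the Gaussian model is the same, without the use of Lemma~\ref{lem:transport}.
\end{proof}

Let $\bb'$ be standard Gaussian, with $\bG,\ba,\bb',\bE'$ independent given $\cG$. Proposition~\ref{prop:gauss} and Lemma~\ref{lem:slice} show that for small $p$,
\begin{equation}\label{eq:gslice}
\cF\big[\cL_p^{h\bb'};\|d'-p\|\le\varepsilon\big]\ge f_0+c_0\|p\|^2-C(\varepsilon+\|p\|^3)-o(1).
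\end{equation}

\subsection{Removing the prior}

We must now pass from slices of $d'$ to slices of $d$. We do so with a Lagrange multiplier. Different parts of $\Sigma$ may respond differently to it, so we first split the wall according to the $k\times k$ matrix
\[
\chi(\sigma)=\frac1{h\sqrt n}\,\bx(\sigma)^\T\diag(w_i)\,\bb ,
\]
which is bounded by a constant $C_2$. The wall is covered by a number, independent of $n$, of sets
\[
B=\{\|d-p\|\le\delta^3,\ \|\chi-\chi_0\|\le\delta\},
\]
with deterministic $p,\chi_0$ such that $\delta\le\|p\|\le2\delta$ and $\|\chi_0\|\le C_2$. Fix one of them.

\paragraph{Choice of the multiplier.} Let $t_0=c_0+C_1+4C_1^2/c_0$. The polynomial $t\mapsto\det(\Id+t\chi_0)$ has degree at most $k$ and equals $1$ at $0$. Its finite difference of order $k+1$ vanishes, so its modulus is at least $2^{-k-1}$ at some $t\in\{t_0,2t_0,\dots,(k+1)t_0\}$. For this $t$, put $\lambda=t(\Id+t\chi_0)^{-1}p$ and $\tilde p=\chi_0\lambda$. Then
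\begin{equation}\label{eq:lambda}
\lambda=t(p-\tilde p),\qquad\|\lambda\|+\|\tilde p\|\le C\delta .
\end{equation}

\paragraph{The coupling.} Let $\bc=h\bb+\bE\lambda^\T$. By Lemma~\ref{lem:transport}, we couple it row by row with a matrix $\bc'$ that has the conditional law of $h\bb'+\bE'\lambda^\T$, so that $\|\bc-\bc'\|\le C\delta^3\sqrt n$. We then draw $(\bb',\bE')$, using fresh randomness, from its conditional law given $\cG$ and $h\bb'+\bE'\lambda^\T=\bc'$. This construction does not involve $(\bG,\ba)$, so \eqref{eq:gslice} applies to it.

Let $\mathcal H$ be generated by $(\cG,\bG,\ba,\bb,\bE,\bc')$. Given $\mathcal H$, the $E_i'$ are independent Gaussian variables with bounded variances and means
\[
\frac{w_i\,(c_i'\cdot\lambda)}{h^2+w_i\|\lambda\|^2}.
\]
The vector of these means is within $C\delta^2\sqrt n$ of $\diag(w_i)\bb\lambda/h$. Both $B$ and $\cL_p^{\bc'}$ are $\mathcal H$-measurable. A configuration $\sigma\in B$ sampled as in (T) therefore satisfies $d'(\sigma)=\chi(\sigma)\lambda+O(\delta^2)+o(1)$. In particular it lies w.h.p.\ in $B'=\{\|d'-\tilde p\|\le C\delta^2\}$. Using (T) in the second line,
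\begin{align*}
\cF[\cL_p^{h\bb};B]&\ge\cF[\cL_p^{\bc'};B]+\lambda\cdot p-C\delta^3\\
&\ge\cF[\cL_p^{\bc'};B']+\lambda\cdot p-C\delta^3\\
&\ge\cF[\cL_p^{h\bb'};B']+\lambda\cdot(p-\tilde p)-C\delta^3 .
\end{align*}

\paragraph{End of the proof.} Cover $B'$ by finitely many slices $\{\|d'-p'\|\le\delta^3\}$ with $\|p'-\tilde p\|\le C\delta^2$. On each of them, replace $\cL_p$ by $\cL_{p'}$ using \eqref{eq:pp}, and apply \eqref{eq:gslice}. With $\Delta=\|p-\tilde p\|$ and \eqref{eq:lambda}, this gives
\[
\cF[\cL_p^{h\bb};B]\ge f_0+c_0\|\tilde p\|^2+t\Delta^2-C_1(2\|p\|+\Delta)\Delta-C\delta^3 .
\]
We have $2C_1\|p\|\Delta\le c_0\|p\|^2/4+4C_1^2\Delta^2/c_0$ and $\|\tilde p\|^2+\Delta^2\ge\|p\|^2/2$. By the choice of $t_0$,
\[
\cF[\cL_p^{h\bb};B]\ge f_0+c_0\|p\|^2/4-C\delta^3 .
\]
Take the union over $\chi_0$, apply Lemma~\ref{lem:slice}, and then take the union over $p$. We get
\[
\cF[L^{\bM};\mathsf{Wall}]\ge f_0+c_0\delta^2/4-C\delta^3 .
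\]
Together with \eqref{eq:core} and $|L_h-L^{\bM}|\le C\delta^3$, this proves (ii) for small $\delta$, with $c=c_0\delta^2/8$. \qed

\section{The unperturbed risk and the dynamics}\label{sec:unperturbed}

\subsection{Proof of Theorem~\ref{thm:unperturbed}}

Use Lemma~\ref{lem:dec} with Gaussian $\bE$, and take $\bE'=\bE$. Part (i), the bound \eqref{eq:core} and Proposition~\ref{prop:gauss} hold for $h=0$. By a finite covering,
\[
\cF[L^{\bM'};\mathsf{Wall}]\ge f_0+c_0\delta^2-o(1).
\]
It remains to exchange $\bze$ and $\bze'$, which we do by Lindeberg's method \cite{Chatterjee}.

Up to $o(\sqrt n)$, the pre-activations in $L^{\bM}$ are $\bxi_0\bx+P\bG_\perp P'\bx+\bze\,d(\sigma)^\T$. Condition on $(\cG,\bG,\bE)$, which fixes the wall. We may assume $\nu(\mathsf{Wall})>0$. Let $\Phi(\bze)$ be the free energy of the wall with these pre-activations. The variable $\zeta_\mu$ enters a single term of the loss, and $\|d\|\le2\delta$ on the wall. Differentiating the log-partition function gives
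\[
|\partial_{\zeta_\mu}^{\,j}\Phi|\le C\delta^j/n,\qquad j=1,2,3,
\]
where $C$ now depends on $\beta$.

The variables $\zeta_\mu$ and $\zeta'_\mu$ have the same first two conditional moments and bounded third moments. Exchanging them one at a time thus changes the conditional mean of $\Phi$ by at most $C\delta^3$ in total. By the Efron--Stein inequality, the conditional variances of $\Phi(\bze)$ and $\Phi(\bze')$ are $O(1/n)$. Hence $\cF[L^{\bM};\mathsf{Wall}]\ge f_0+c_0\delta^2-C\delta^3$, and we conclude as before. \qed

\subsection{Proof of Corollary~\ref{cor}}

By (i), a continuous path or a local sequence from $\{\|d\|<\delta\}$ to $\{Q>q\}$ meets the wall.

For (a), take $\beta=\infty$ and let $\sigma_0$ minimize $L_h$ on the compact set $\{\|d\|\le2\delta\}$. By (ii), $L_h\ge L_h(\sigma_0)+c$ on the wall. Hence $\|d(\sigma_0)\|<\delta$, and $\sigma_0$ is a local minimum.

For (b), the initial law is at most $\pi/\pi(\mathsf{Core})$. By invariance, so is the law at every later time. At each step the chain is therefore on the wall with probability at most $\pi(\mathsf{Wall})/\pi(\mathsf{Core})\le e^{-\beta cn}$. \qed

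\section{A convex landscape in the easy phase}\label{sec:convex}

We prove Theorem~\ref{thm:convex} by assigning one weight vector to each iterate of a smoothed AMP algorithm. We use the notation and Lemma~\ref{lem:cond} of Appendix~\ref{app:cond}.

\subsection{The iteration}

Start from the constant column variable $X_0=\EE X$. Given $X_j$, let $\rho_j=\EE[XX_j]^2/\EE X_j^2$, with $\rho_j=0$ if $X_j=0$. Stop if $\rho_j>q$. Otherwise query $X_j$, and put
\[
\omega_j=W(X_j),\qquad N_j=\frac{\EE[Z|Y,\omega_j]-\EE[Z|\omega_j]}{1-\rho_j},
\]
so that $\EE N_j^2=I(\rho_j)$. Approximate $N_j$ in $L^2$ by $g_j=g_j(Y,\omega_j)$, a bounded function with bounded derivatives of all orders in $\omega_j$. Query $g_j$, and put
\[
R_j=\alpha\,\EE[g_jN_j]\,X+\sqrt\alpha\,V(g_j).
\]
This is a Gaussian observation of $X$ with signal-to-noise ratio close to $\alpha I(\rho_j)$. The posterior mean of $X$ is non-decreasing in $R_j$. We can thus approximate it in $L^2$ by $X_{j+1}=f_j(R_j)$, with $f_j$ smooth and $f_j'$ bounded between positive constants.

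In this way $\rho_{j+1}$ is as close to $\Gamma(\rho_j)$ as we wish. Since $\Gamma(\rho)-\rho$ has a positive minimum on $[0,q]$, the construction stops at some finite $J$ with $\rho_J>q$.

The projection of $g_j$ on the span of the Gaussian variables $W_l$ lies in the span of $Z$ and $\omega_j$, and its coefficient on $Z$ is $\EE[g_jN_j]$. The projection of $X_{j+1}$ on the span of the $V_i$ is a multiple of $V(g_j)$. So Lemma~\ref{lem:cond} gives constants $a_j,b_j$, with $b_0=0$, such that
\[
\bxi\bX_j/\sqrt n=\bm\omega_j+b_j\bg_{j-1}+o(\sqrt n),\qquad
\bxi^\T\bg_j/\sqrt n=\mathbf R_j+a_j\bX_j+o(\sqrt n).
\]
Define recursively $G_j(y,H^0,\dots,H^j)=g_j(y,H^j-b_jG_{j-1})$. These functions are bounded, with bounded derivatives. By induction, the iteration
\begin{equation}\label{eq:amp}
\bz^0=\bX_0,\qquad \bz^{j+1}=f_j\Big(\frac1{\sqrt n}\,\bxi^\T G_j\Big(\by,\frac{\bxi\bz^0}{\sqrt n},\dots,\frac{\bxi\bz^j}{\sqrt n}\Big)-a_j\bz^j\Big)
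\end{equation}
satisfies $\|\bz^j-\bX_j\|=o(\sqrt n)$. This is the usual state evolution \cite{Rangan,BM}.

\subsection{The risk}

Take $k=J+1$. Choose $r_j>\|X_j\|_{L^2}$, with $\EE[XX_J]^2/r_J^2>q$. For weights $\bx_0,\dots,\bx_J$, now write $\bz^j=r_j\sqrt n\,\bx_j$ and $\bH^j=r_j(\bxi\bx_j+h\ba_j)$, where $\ba_j$ is the corresponding column of $\ba$. Let $\varphi_j'=f_j^{-1}$, so that $\varphi_j$ is strongly convex. For $T$ large and $\varepsilon$ small, set
\[
\Psi=\frac{\|\bz^0-\bX_0\|^2}{2n}+\sum_{j=0}^{J-1}\frac{\varepsilon^{j+1}}n\Big[\sum_{i}\varphi_j(z_i^{j+1})+a_j\,\bz^j\cdot\bz^{j+1}-\sum_\mu G_j(y_\mu,H_\mu^0,\dots,H^j_\mu)\,T\tanh\frac{H_\mu^{j+1}}T\Big].
\]
This is an admissible risk, and it is defined on all of $\R^{n\times k}$.

Assume $\|\bxi\|_{\rm op}\le C\sqrt n$. For some $c_1>0$, the block $(j,j)$ of the Hessian of $L_h$ is at least $\varepsilon^j(c_1-C/T-C_T\varepsilon)\Id$. For $i<j$, the block $(i,j)$ has operator norm at most $C_T\varepsilon^j$. After division of each block by $\varepsilon^{(i+j)/2}$, the off-diagonal blocks are at most $C_T\sqrt\varepsilon$. Taking $T$ large and then $\varepsilon$ small makes $L_h$ strongly convex.

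Since $|1-\tanh'(u)|\le|u|$, the stationarity equations of the unconstrained minimizer are the equations \eqref{eq:amp}, up to errors of norm at most
\[
(C/T+C_T\varepsilon)\big(\sqrt n+\max_j\|\bz^j\|\big)+Ch\,\varepsilon^{-J}\sqrt n .
\]
The system \eqref{eq:amp} is triangular, with Lipschitz constants independent of $T$ and $\varepsilon$. Choosing $T$, then $\varepsilon$, then $h_0$ therefore makes $\max_j\|\bz^j-\bX_j\|/\sqrt n$ as small as we wish. The minimizer then lies inside the unit balls and satisfies $(\bx_J\cdot\bx^\star)^2>q$. \qed

\appendix
\section{Technical lemmas for the proof of Theorem~\ref{thm:main}}\label{app}

\subsection{Gaussian conditioning}\label{app:cond}

We use the conditioning technique of \cite{Bolthausen,BM} in the following form. A \emph{row variable} is a square-integrable function of $(Z,Y)$ and of independent standard Gaussian variables. A \emph{column variable} is defined likewise from $X$. Bold letters denote vectors of i.i.d.\ copies, of length $m$ for rows and $n$ for columns.

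Start with $F_0=X$, $W_0=Z$, the label $Y$, and one standard Gaussian column variable $V_0$. We then make queries of two kinds.
\begin{itemize}
\item A \emph{right query} chooses a function $F_j$ of the column variables introduced so far, such that $F_0,\dots,F_j$ are orthonormal in $L^2$. It introduces a new standard Gaussian row variable $W_j$.
\item A \emph{left query} chooses a function $U_i$ of the row variables introduced so far, such that $U_1,\dots,U_i$ are orthonormal in $L^2$. It introduces a new standard Gaussian column variable $V_i$.
\end{itemize}
To query an arbitrary variable means to query its normalized component orthogonal to the earlier queries, if this component is non-zero. On the spans of the queries we have the isometries $W(F)=\sum_j\EE[FF_j]W_j$ and $V(U)=\sum_{i\ge1}\EE[UU_i]V_i$.

\begin{lemma}\label{lem:cond}
Fix a finite sequence of queries. One can construct the row copies, the column copies and a standard Gaussian matrix $\bG$, mutually independent, so that the copies of $X$, $Z$, $Y$ are $\bX$, $\bxi\bx^\star$, $\by$ and
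\[
\Big\|\bxi-\frac1{\sqrt n}\sum_{j\ge0}\mathbf W_j\mathbf F_j^\T-\frac1{\sqrt m}\sum_{i\ge1}\mathbf U_i\mathbf V_i^\T-P_U\bG P_F\Big\|_{\rm op}=o(\sqrt n).
\]
Here $P_U$ and $P_F$ project on the orthogonal complements of the $\mathbf U_i$ and of the $\mathbf F_j$.
\end{lemma}

\begin{proof}
Before any query, $\bxi=(\bxi\bx^\star)\bx^{\star\T}+\bG(\Id-\bx^\star\bx^{\star\T})$ has the required form.

At a right query, let $\mathbf f$ be the unit vector along $P_F\mathbf F_j$. By the law of large numbers, $\mathbf f=\mathbf F_j/\sqrt n+o(1)$. The vector $\mathbf W_j=\bG\mathbf f$ is standard Gaussian and independent of the earlier variables. Conditionally on them, it is also independent of $\bG(\Id-\mathbf f\mathbf f^\T)$. We have
\[
P_U\bG P_F=P_U\mathbf W_j\mathbf f^\T+P_U\bG(P_F-\mathbf f\mathbf f^\T),\qquad\|P_U\mathbf W_j-\mathbf W_j\|=o(\sqrt n).
\]
Resampling $\bG$ in the direction $\mathbf f$ leaves the last term of the identity unchanged and restores independence. Left queries are symmetric.
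\end{proof}

\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

\paragraph{A strictly stable fixed point.} Choose $q'<q$ with $\Gamma(q')<q'$, and then $s'>\alpha I(q')$ with $\psi(s')<q'$.

We add side information to make the residuals bounded. We include $Z\mathbf 1_{|Z|>R}$ in the label $Y$, and $X\mathbf 1_{|X|>R}$ in the conditioning that defines $\psi$. For the last assertion of the lemma, omit the second addition. As $R\to\infty$, the conditional means in \eqref{eq:SE} converge almost surely and in $L^2$ to the original ones. We fix $R$ so large that $s'>\alpha I(q')$ and $\psi(s')<q'$ still hold for the modified $I$ and $\psi$.

In a Gaussian channel, the derivative of the minimum mean square error in the signal-to-noise ratio is minus the mean squared posterior variance \cite{GWSV}. Observing $\Omega_\rho$ amounts to observing $Z$ at ratio $\rho/(1-\rho)$. It follows that $\psi$ and $I$ are $\mathcal C^1$, with
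\begin{equation}\label{eq:der}
\psi'(s)=\EE\big[\Var(X|\,\cdot\,)^2\big],\qquad I'(\rho)=\frac1{(1-\rho)^2}\,\EE\Big[\Big(\frac{\Var(Z|Y,\Omega_\rho)}{1-\rho}-1\Big)^2\Big],
\end{equation}
where the first conditioning is the one that defines $\psi(s)$.

The function $D(s)=s-\alpha I(\psi(s))$ satisfies $D(0)\le0<D(s')$. By Sard's theorem it has a regular value $s_0\in(0,D(s'))$. Let $s_\infty<s'$ be the smallest solution of $D(s)=s_0$, and let $q_\infty=\psi(s_\infty)<q$. Then $D'(s_\infty)>0$, that is,
\begin{equation}\label{eq:strict}
\alpha I'(q_\infty)\,\psi'(s_\infty)<1 .
\end{equation}
The sequences $q_j=\psi(s_j)$ and $s_{j+1}=s_0+\alpha I(q_j)$ increase to $q_\infty$ and $s_\infty$. Put $\theta_j=\sqrt{s_j-s_{j-1}}$, with $s_{-1}=0$.

\paragraph{The queries.} For $j\ge0$, let $B_j=\theta_jX+V_j$. Let $\mathcal C_j$ be generated by $B_0,\dots,B_j$ and the side information on $X$. The martingale $X_j=\EE[X|\mathcal C_j]$ satisfies $\EE X_j^2=q_j$. Query $X_j$ and set $\omega_j=W(X_j)$. By isometry, $(\omega_0,\dots,\omega_j,Z)$ is a Brownian motion sampled at times $q_0,\dots,q_j,1$.

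Let $\mathcal R_j$ be generated by $Y,\omega_0,\dots,\omega_j$, and set
\[
N_j=\frac{\EE[Z|\mathcal R_j]-\omega_j}{1-q_j},\qquad N_{-1}=0 .
\]
The formula for the mean of a Brownian bridge shows that $(N_j)_{j\ge0}$ is a martingale, and $\EE N_j^2=I(q_j)$. So the variables $U_{j+1}=\sqrt\alpha\,(N_j-N_{j-1})/\theta_{j+1}$ are orthonormal. Querying $U_{j+1}$ introduces $V_{j+1}$ and closes the recursion. If some $\theta_{j+1}$ vanishes, the recursion has reached its limit and we stop there.

For $J\le\infty$, put
\[
\zeta^J=\frac{Z-\EE[Z|\mathcal R_J]}{\sqrt{1-q_J}},\qquad E^J=\frac{X-X_J}{\sqrt{1-q_J}}.
\]
By martingale convergence, $\zeta^J\to\zeta^\infty$ and $E^J\to E^\infty$ in $L^2$. Apply Lemma~\ref{lem:cond} to the queries up to $X_J$ and $U_{J+1}$, and generate the copies of all later Gaussian variables independently.

Let $\bze,\bE$ be the copies of $\zeta^\infty,E^\infty$, and let $\cG$ be generated by all copies of $\mathcal R_\infty$ and $\mathcal C_\infty$. Then (a) holds, with
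\[
R_0=\frac{2R}{\sqrt{1-q_\infty}},\qquad v=\frac{\Var(Z|\mathcal R_\infty)}{1-q_\infty},\qquad w=\frac{\Var(X|\mathcal C_\infty)}{1-q_\infty}.
\]
Equations \eqref{eq:der} and \eqref{eq:strict} give \eqref{eq:stable}. Part (c) follows from $X=X_\infty+\sqrt{1-q_\infty}\,E^\infty$.

\paragraph{The decomposition.} The first sum in Lemma~\ref{lem:cond} does not depend on the orthonormal basis chosen for the span of $X,X_0,\dots,X_J$. Take a basis of the span of $X_0,\dots,X_J$ and complete it with $E^J$. Up to a $\cG$-measurable matrix, this sum contributes
\[
\frac{(\mathbf Z-\bm\omega_J)(\bX-\bX_J)^\T}{(1-q_J)\sqrt n}.
\]
In the second sum, write $V_i=(B_i-\theta_iX_J)-\theta_i(X-X_J)$, and use $\sum_{i=1}^{J+1}\theta_iU_i=\sqrt\alpha\,N_J$. Up to a $\cG$-measurable matrix and an error $o(\sqrt n)$, it contributes $-\mathbf N_J(\bX-\bX_J)^\T/\sqrt n$. Adding the two contributions gives, in operator norm,
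\[
\bxi=\bxi_0+\bze^J(\bE^J)^\T/\sqrt n+P_U\bG P_F+o(\sqrt n),
\]
with $\bxi_0$ measurable with respect to $\cG$.

Let $P=P_U$, and let $P'$ project on the orthogonal complement of $\bX_0,\dots,\bX_J$. Both are $\cG$-measurable, so $P\bze=\bze+o(\sqrt n)$ and $P'\be=\be+o(1)$. By the law of large numbers, the three quantities
\[
\|\bze^J-\bze\|/\sqrt n,\qquad\|\bE^J/\sqrt n-\be\|,\qquad\|P_F-(\Id-\be\be^\T)P'\|_{\rm op}
\]
are w.h.p.\ bounded by a number that tends to zero as $J\to\infty$. Taking $J$ large proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:dom}}\label{app:dom}

We condition on $\cG$ and drop the primes. We write $v,w$ for the regularized variances, which still satisfy \eqref{eq:stable}, uniformly for small $\gamma$. Define $\kappa_\mu=1-1/v_\mu$, $u=\alpha\EE[v-1]$, and
\[
\mathbf S=\frac1n\bM^\T\diag(\kappa_\mu)\bM,\qquad\mathbf K=\diag(1/w_i)+u\,\Id-\mathbf S .
\]
We will see that $\mathbf K$ is essentially the Hessian of the negative log-posterior of $\bE$.

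\subsubsection{A spectral gap}

We claim that w.h.p.\ $\mathbf K\succeq c_*\Id$, with $c_*>0$ independent of $\gamma$.

Condition also on $(\bze,\bE)$. For a unit vector $\bx$, write $\bx=\rho\be+\bx_\perp$ with $\bx_\perp\perp\be$, so that $\bM\bx=\rho\bze+\bG\bx_\perp$. We use Gordon's min-max inequality \cite{Gordon,TOH}, in the direction that requires no convexity. For a continuous function $\Phi$ and independent standard Gaussian vectors $\bg\in\R^m$, $\bg'\in\R^n$, it gives
\[
\PP\Big(\max_{\|\bx\|=1}\Phi(\bx,\bG\bx_\perp)>t\Big)\le2\,\PP\Big(\max\big\{\Phi(\bx,\bz):\|\bx\|=1,\ \big\|\bz-\|\bx_\perp\|\bg\big\|\le\bg'\cdot\bx_\perp\big\}\ge t\Big).
\]
This form is obtained by enforcing $\bz=\bG\bx_\perp$ with a Lagrange multiplier in a ball whose radius tends to infinity. We take
\[
\Phi(\bx,\bz)=\frac1n\sum_\mu\kappa_\mu(\rho\zeta_\mu+z_\mu)^2-u-\sum_ix_i^2/w_i,
\]
so that $\Phi(\bx,\bG\bx_\perp)=-\bx^\T\mathbf K\bx$.

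Let $\varepsilon>0$ be so small that $\varepsilon(v-1)\le1/2$. For all real $r,r'$, maximizing over $r$ shows that
\[
\kappa_\mu r^2\le\frac{(r-r')^2}{1+\varepsilon}+\frac{v_\mu-1}{1-\varepsilon(v_\mu-1)}\,r'^2 .
\]
Apply this with $r=\rho\zeta_\mu+z_\mu$ and $r'=\rho\zeta_\mu+\|\bx_\perp\|g_\mu$. The variance of $r'$ is $1+\rho^2(v_\mu-1)$. Put $A=\alpha\EE[(v-1)^2]$. The law of large numbers gives, uniformly on the constraint set,
\[
\Phi(\bx,\bz)\le\frac{(\bg'\cdot\bx)^2}{(1+\varepsilon)n}+(A+C\varepsilon)(\be\cdot\bx)^2+\varepsilon A+C\varepsilon^2-\sum_i\frac{x_i^2}{w_i}+o(1).
\]

Choose $A'$, independent of $\gamma$, such that $A'-A$ and $1-A'\EE w^2$ are bounded below by a positive constant. Let $\mathbf D=\diag(1/w_i-\varepsilon A')$, which is positive for small $\varepsilon$. The vectors $\mathbf D^{-1/2}\bg'/\sqrt n$ and $\mathbf D^{-1/2}\be$ are asymptotically orthogonal, and their squared norms converge to
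\[
\EE\frac w{1-\varepsilon A'w}=1+\varepsilon A'\EE w^2+O(\varepsilon^2),\qquad\EE\frac{w^2}{1-\varepsilon A'w}=\EE w^2+O(\varepsilon).
\]
For small $\varepsilon$, these limits are less than $1+\varepsilon$ and $(A+C\varepsilon)^{-1}$ respectively. The first two terms of the bound on $\Phi$ therefore add up to at most $\bx^\T\mathbf D\bx$, and
\[
\Phi\le-\varepsilon(A'-A)+C\varepsilon^2+o(1).
\]
All constants depend only on upper bounds on $v,w$ and on the margin in \eqref{eq:stable}. A small fixed $\varepsilon$ proves the claim.

\subsubsection{Comparison through the score}

In this part, constants other than $c_*$ and $C_*$ may depend on $\gamma$. We assume $\mathbf K\succeq c_*\Id$ and $\|\mathbf S\|_{\rm op}\le C$. This event is determined by $\bM$ and holds w.h.p.

Given $\bE$, the rows of $\bM$ are independent with laws $\mathcal N(0,\Id+(v_\mu-1)\be\be^\T)$. So the conditional density of $\bE$ given $(\bM,\ba,\bb)$ is proportional to $e^{-\mathcal V}$, where
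\[
\mathcal V(\bE)=\frac12\sum_i\frac{E_i^2}{w_i}-\frac n2\,r(\bE),\qquad r(\bE)=\frac{\bE^\T\mathbf S\bE}{\|\bE\|^2}.
\]
Let $\mathbf K(\bE)=\diag(1/w_i)-\frac n{\|\bE\|^2}(\mathbf S-r(\bE)\Id)$. Then $\nabla\mathcal V=\mathbf K(\bE)\bE$. Moreover, $\nabla^2\mathcal V-\mathbf K(\bE)$ has rank at most two and operator norm at most $Cn/\|\bE\|^2$.

Now $\|\bE\|^2/n$ and $r(\bE)=\frac1n\sum_\mu\kappa_\mu\zeta_\mu^2$ concentrate exponentially around $1$ and $u$. Hence $\|\mathbf K(\bE)-\mathbf K\|_{\rm op}=o(1)$, and the vector $\bm\Upsilon=\mathbf K^{-1}\nabla\mathcal V(\bE)$ satisfies $\|\bm\Upsilon-\bE\|=o(\sqrt n)$.

Let $\bm\tau=\mathbf K^{-1}\nabla^2\mathcal V\,\mathbf K^{-1}$ and $C_*^2=2/c_*$. Outside an event of exponentially small probability, $\bm\tau$ is at most $C_*^2\Id$ plus a bounded matrix of rank two. In all cases $\|\bm\tau\|_{\rm op}\le C(1+n/\|\bE\|^2)$, and this bound has a bounded second moment. Write $\EE'$ for the expectation given $(\cG,\bM,\ba,\bb)$. By the Cauchy--Schwarz and Markov inequalities, w.h.p.
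\begin{equation}\label{eq:tau}
\EE'\,\Tr(\bm\tau-C_*^2\Id)_+\le C .
\end{equation}

Let $\mathbf F$ be a bounded smooth vector field with bounded derivative. Integration by parts against $e^{-\mathcal V}$ gives
\[
\EE'[\bm\Upsilon\cdot\mathbf F(\bm\Upsilon)]=\EE'\,\Tr[\bm\tau\,\nabla\mathbf F(\bm\Upsilon)].
\]
The singularity at the origin is integrable for $n\ge3$. We insert this identity in the usual Gaussian interpolation, as is done for Stein kernels in \cite{NPV}. Let $\tilde f$ be convex and $1$-Lipschitz, and put $\tilde f_t(\bz)=\EE_{\bg}\tilde f(\bz+C_*\sqrt{1-t}\,\bg)$. Then $0\preceq\nabla^2\tilde f_t\preceq(C_*\sqrt{1-t})^{-1}\Id$, and
\[
\frac{\mathrm d}{\mathrm dt}\EE'\tilde f_t(\sqrt t\,\bm\Upsilon)=\frac12\,\EE'\,\Tr\big[(\bm\tau-C_*^2\Id)\nabla^2\tilde f_t(\sqrt t\,\bm\Upsilon)\big]\le\frac C{\sqrt{1-t}}
\]
by \eqref{eq:tau}. Integrating over $t\in(0,1)$ gives $\EE'\tilde f(\bm\Upsilon)\le\EE_{\bg}\tilde f(C_*\bg)+C$.

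Take $\tilde f=(f-\EE_{\bg}f(C_*\bg))_+$. The right-hand side is then bounded, by the Gaussian Poincar\'e inequality. Markov's inequality and $\|\bm\Upsilon-\bE\|=o(\sqrt n)$ end the proof. \qed

\subsection{Proof of Lemma~\ref{lem:transport}}\label{app:transport}

This is a standard moment matching argument, cf.\ \cite{WY}. Only the direction of $\lambda$ matters, so we take $k=1$. Let $v=\Var U$, $\varepsilon=|\lambda|/h$ and $s^2=1+\varepsilon^2v$. We compare $S=(g+\varepsilon U)/s$ with a standard Gaussian variable.

The generating function of the Hermite polynomials gives
\[
\EE\,\mathrm{He}_j(S)=(\varepsilon/s)^j\,\EE(U+\mathrm i\sqrt v\,g)^j.
\]
This vanishes for $j=1,2$, and its modulus is at most $(C\varepsilon)^j\sqrt{j!}$ for all $j$. For small $\varepsilon$, the chi-square divergence of the law of $S$ from $\mathcal N(0,1)$ is therefore
\[
\sum_{j\ge3}\frac{(\EE\,\mathrm{He}_j(S))^2}{j!}\le C\varepsilon^6.
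\]
It bounds the relative entropy. By Talagrand's inequality \cite{Talagrand}, the squared quadratic Wasserstein distance to $\mathcal N(0,1)$ is at most twice the relative entropy. Multiplying $S$ by $hs$ gives the coupling. \qed

\end{document}
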